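# A Counting Proof That Data Augmentation Yields a Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

Data augmentation enlarges a training set by applying random sequences of label-preserving transformations. Dao, Gu, Ratner, Smith, De Sa and Ré modeled it as a Markov chain with restarts, and showed that nearest-neighbor classification on the output is asymptotically a kernel classifier. In this paper, we prove their theorem by counting. We cut the chain into runs at its restarts and define the kernel by how often two examples occur in the same run. Symmetry, non-negativity and strict positive definiteness can be read from this definition, and one double count connects it to the classifier. The proof uses no matrix inverse, eigenvalue bound or matrix series, and its only limit theorem is the strong law of large numbers for independent variables. The kernel and coefficients are exactly the original ones.

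## 1. Introduction

Training on transformed copies of the data is a standard way to tell a model which changes to an input should not affect its label. The transformations are usually composed at random, so it is not obvious what decision rule they produce. Dao et al. [1] answered this question for a Markov model of the process. If the transformations are reversible, then $k$-nearest neighbors ($k$-NN) on the augmented data converges to a kernel classifier on the original data, with a kernel that does not depend on the dataset.

Their proof presents the kernel as the inverse of a matrix, and most of its length goes into studying that inverse. Gershgorin's theorem shows that it exists, and a calculation shows that it gives the stationary distribution. A rescaling makes it symmetric, a second use of Gershgorin's theorem makes it positive definite, and a Neumann series makes it non-negative.

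In this paper, we start from a different formula. Let $N$ record how many times each example occurs in one run of augmentations, started from their common stationary distribution. Up to a constant, the kernel is

$$\mathbf E\big[NN^\top+\operatorname{diag}(N)\big].$$

This matrix is visibly a kernel, so all that remains is to connect it to the classifier. In Section 3, we set up the model and state the two lemmas that do so. In Section 4, we check that the result agrees with the original formulas and compare the proofs. The complete proof is in Appendix A. It includes the convergence of $k$-NN on the dependent samples that the chain produces, which [1] takes as given.

## 2. Related Work

Theorem 1 below is due to Dao et al. [1], and we know of no other published proof of it. Its ingredients, however, have a long history in graph-based learning. The stationary distribution of a walk with restarts is a personalized PageRank vector, and the kernel is a weighted regularized Laplacian kernel [2, 3]. Known treatments obtain its definiteness from that of its inverse, and its non-negativity from walks, spanning forests or M-matrix theory [4, 5]. We compare with that route in Section 4.2.

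The probabilistic tools we use are classical. The renewal formula in Lemma 1, and the symmetry of expected visit counts under path reversal, appear for PageRank in Avrachenkov, van der Hofstad and Sokol [6, eqs. (16), (21)]. The count in Lemma 2 is the discrete-time, second-moment case of Kac's moment formula; see Fitzsimmons and Pitman [7]. The links between occupation times and positive definite Green functions are also well established [8]. We claim none of these ideas, and we prove what we use. Our contribution is to take the second moment as the *definition* of the augmentation kernel, which removes the matrix analysis from the theorem.

Co-occurrence also defines the positive-pair kernels of self-supervised learning [9, 10]. Those kernels average over the data distribution, whereas the kernel here must be independent of the data. Graph random features [11] estimate regularized Laplacian kernels with walks launched from the two arguments of the kernel, while our formula uses one stationary walk. Finally, Holst and Irle [12] study nearest neighbors for dependent samples and show that tie-breaking matters on discrete spaces. We therefore specify how ties are broken.

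## 3. Data Augmentation as Co-occurrence Counting

We first recall the model of [1], and then describe both its long-run distribution and its kernel through visit counts.

**The Process and Its Runs.** Let $\Omega=\mathcal X\times\{-1,1\}$ be a finite set of labeled examples. The dataset consists of $z_i=(x_i,y_i)\in\Omega$ for $i=1,\dots,n$, with weights $\gamma_i\ge0$ summing to $1$. Repeated examples are merged by adding their weights. We write $\rho$ for the distribution with $\rho(z_i)=\gamma_i$. The augmentations are stochastic matrices $A_1,\dots,A_m$ on $\Omega$, with rates $\beta_j\ge0$. Set

$$A=\sum_j\beta_jA_j,\qquad b=1+\sum_j\beta_j .$$

**Definition 1** (Augmentation chain [1]). The chain starts anywhere. At each step it moves according to $A_j$ with probability $\beta_j/b$, or restarts at $z_i$ with probability $\gamma_i/b$. Its first $T$ states form the augmented dataset.

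The piece of the trajectory between two restarts is our basic object.

**Definition 2** (Run). A *run* $W_0,\dots,W_L$ is a walk that, at each step, moves according to $A_j$ with probability $\beta_j/b$, or stops with probability $1/b$. Its *visit counts* are $N(v)=\#\{t\le L:W_t=v\}$.

Subscripts on $\mathbf E$ and $\mathbf P$ give the starting state or starting distribution of the run. The number of states $L+1$ is geometric with mean $b$, so all moments of $N$ are finite.

**Lemma 1** (Long-run frequencies). *Almost surely, the empirical distribution of the augmented dataset converges as $T\to\infty$ to*
$$\pi=\mathbf E_\rho[N]/b .$$

**Counting Yields a Kernel.** As in [1, Appendix A], we assume that the augmentations are reversible with respect to a common positive distribution $\mu$:

$$\mu(u)A_j(u,v)=\mu(v)A_j(v,u)\qquad\text{for all }j,u,v. \tag{1}$$

We fix $\mu$ together with the augmentations, without reference to the dataset, and define

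$$K=\frac1{2b^2}\,\mathbf E_\mu\big[NN^\top+\operatorname{diag}(N)\big]. \tag{2}$$

**Lemma 2** (Pair counting). *The matrix $K$ is symmetric, positive definite and entrywise non-negative, and*
$$K(u,v)=\mu(u)\,\mathbf E_u[N(v)]/b .$$

**Classification.** A classifier is *asymptotically Bayes-optimal* if its prediction at $x$ converges to the label maximizing $\pi(x,\cdot)$ whenever that label is unique. The convergence may be almost sure or in probability, and the theorem holds in the same sense. For $k$-NN we allow any metric on $\mathcal X$ and break distance ties in favor of earlier samples. Appendix A.1 covers random tie-breaking.

**Theorem 1** (Dao et al. [1]). *Suppose that the augmentations preserve labels and satisfy (1). Then the matrix $K$ in (2) is a symmetric, positive definite, non-negative kernel that depends only on the augmentations and their rates. The vector $\alpha_u=\rho(u)/\mu(u)$ is supported on the dataset, and $\pi^\top=\alpha^\top K$.*

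*As $T\to\infty$, the prediction of any asymptotically Bayes-optimal classifier at $x$ converges to*

$$\hat y=\operatorname{sign}\sum_{i=1}^n y_i\,\alpha_{z_i}K_{x_i,x},\qquad K_{x_i,x}:=K\big(z_i,(x,y_i)\big), \tag{3}$$

*whenever the sum is nonzero. In particular, this holds almost surely for $k$-NN with $k\to\infty$ and $k/T\to0$.*

*If the augmentations act in the same way on both classes, then $\mu$ can be chosen so that $K_{x_i,x}$ is the value of a single kernel on $\mathcal X$.*

The sum in (3) turns out to equal $\pi(x,1)-\pi(x,-1)$. It therefore vanishes only where the Bayes rule is tied and neither side specifies a label.

**Takeaways.** The augmented distribution is a first moment of the visit counts, and the kernel is a second moment. The two are related because each visit to an example begins a fresh run from that example. Formula (2) also says what the kernel measures: two distinct examples are similar to the extent that they occur in the same run.

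## 4. Effects of the Counting View: Same Kernel, Fewer Steps

We now relate our formulation to earlier ones. The proofs in Appendix A do not use this section.

### 4.1 Co-occurrence as a Matrix Inverse

Let $G(u,v)=\mathbf E_u[N(v)]/b$. Conditioning on the first step of a run gives $bG=I+AG$, so $G=(bI-A)^{-1}$. Lemmas 1 and 2 then read

$$\pi^\top=\rho^\top(bI-A)^{-1},\qquad K=\operatorname{diag}(\mu)\,(bI-A)^{-1}.$$

These are the distribution and the kernel of [1], and $\alpha$ is also the same. The augmentation chain has transition matrix $(A+\mathbf 1\rho^\top)/b$, so a probability vector $p$ is stationary exactly when $p^\top(bI-A)=\rho^\top$. Hence $\pi$ is its unique stationary distribution.

### 4.2 Connections to Prior Proofs

The original proof can be shortened with standard facts about graph Laplacians. The table compares our argument with both the original and the shortest such version we know.

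| Step | Original proof [1] | From graph methods [2–6] | This paper |
|---|---|---|---|
| Long-run distribution | Verify an inverse formula; Gershgorin for invertibility | Solve the stationarity equation; Markov chain ergodic theorem | Law of large numbers for runs |
| Expansion of $\pi$ in $K$ | Rescale the inverse | Rescale the inverse | Count pairs and reverse the run |
| Symmetry | Prove it for $K^{-1}$ | Prove it for $K^{-1}$, or reverse paths | Read from (2) |
| Definiteness | Congruence and Gershgorin for $K^{-1}$ | Laplacian quadratic form or Stieltjes matrix theory for $K^{-1}$ | Read from (2) |
| Non-negativity | Spectral radius and Neumann series | Neumann series, M-matrices or forests | Read from (2) |

Both earlier routes prove definiteness for $K^{-1}$, and then need an unrelated argument for the signs of the entries of $K$. Reading the Neumann series term by term does not settle both questions, because its terms can be indefinite. This already happens for a single flip, $A=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$. In (2), by contrast, every individual run contributes a matrix that is symmetric, positive semidefinite and non-negative.

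## 5. Conclusion

We have proved the kernel theorem for data augmentation by counting visits and pairs of visits in a run. The law of large numbers gives the distribution of the augmented data, and a double count expands it in a co-occurrence kernel. The matrix inverse from which the original proof starts is recovered afterwards as a consequence.

## Appendix A. Proofs of the Results in Section 3

We use the strong law of large numbers: averages of independent, identically distributed, integrable random variables converge almost surely to their mean.

**Proof of Lemma 1.** The first restart occurs at an almost surely finite time. From then on, the trajectory is a concatenation of independent runs started from $\rho$. Let $T_r$ be the number of states produced by the end of the $r$-th run, and let $S_r$ be the number of these equal to $v$. By the strong law, $T_r/r\to b$ and $S_r/r\to\mathbf E_\rho[N(v)]$. For $T_r\le T\le T_{r+1}$, the frequency of $v$ lies between $S_r/T_{r+1}$ and $S_{r+1}/T_r$. Both bounds tend to $\mathbf E_\rho[N(v)]/b$. ∎

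**Proof of Lemma 2.** Summing (1) over $u$ shows that every $A_j$ preserves $\mu$. Given its length, a run started from $\mu$ therefore has distribution $\mu$ at every time, so $\mathbf E_\mu[N]=b\mu$. By (2), $K$ is symmetric and non-negative, and for $f\neq0$,

$$2b^2\,f^\top Kf=\mathbf E_\mu\big[(f^\top N)^2\big]+b\sum_u\mu(u)f(u)^2>0 .$$

Now let $C(u,v)$ be the number of pairs of times $s\le t$ in the run with $W_s=u$ and $W_t=v$. Every pair of times satisfies $s\le t$ or $t\le s$, and both hold only when $s=t$. Thus

$$NN^\top+\operatorname{diag}(N)=C+C^\top .$$

A run started from $\mu$ equals $w_0,\dots,w_\ell$ with probability

$$b^{-(\ell+1)}\,\mu(w_0)A(w_0,w_1)\cdots A(w_{\ell-1},w_\ell).$$

Reversing the run leaves this probability unchanged, by (1), and transposes $C$. Hence $K=\mathbf E_\mu[C]/b^2$. Finally, given that the run is at $u$ at time $s$, its remainder is a run started from $u$. Therefore

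$$\mathbf E_\mu[C(u,v)]=\sum_{s\ge0}\mathbf P_\mu(L\ge s,\ W_s=u)\;\mathbf E_u[N(v)]=b\,\mu(u)\,\mathbf E_u[N(v)] .$$

Dividing by $b^2$ gives the formula. ∎

**Proof of Theorem 1.** The dataset does not appear in (2), and $\alpha$ has the same support as $\rho$. Lemma 2 shows that $K$ is a kernel and gives

$$\pi(v)=\sum_i\gamma_i\,\mathbf E_{z_i}[N(v)]/b=\sum_i\alpha_{z_i}K(z_i,v).$$

A run carries only one label, so $K$ vanishes on pairs with opposite labels. Consequently

$$\pi(x,1)-\pi(x,-1)=\sum_i y_i\,\alpha_{z_i}K_{x_i,x},$$

and the Bayes rule is (3).

*Nearest neighbors.* Suppose this difference is nonzero, so that $p=\pi(x,1)+\pi(x,-1)>0$. By Lemma 1, almost surely $x$ appears $(p+o(1))T$ times in the augmented dataset, and the mean label of its first $k$ appearances tends to

$$\eta=\big(\pi(x,1)-\pi(x,-1)\big)/p$$

as $k\to\infty$. Since $k/T\to0$, these $k$ appearances are eventually the $k$ nearest neighbors of $x$. Their majority label is eventually $\operatorname{sign}\eta$, which is (3).

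*A single kernel on $\mathcal X$.* Suppose that $A_j((x,y),(x',y))$ does not depend on $y$. Replacing $\mu(x,y)$ by $\tfrac12(\mu(x,1)+\mu(x,-1))$ preserves (1). Flipping all labels then preserves the distribution of a run started from $\mu$, so the two label blocks of $K$ coincide. The common block is a principal submatrix of $K$, and hence a kernel on $\mathcal X$. ∎

### A.1 Discussion

**Other conventions for $k$-NN.** The same proof applies if $T\to\infty$ first and $k\to\infty$ afterwards. If distance ties are broken uniformly at random, the neighbors are eventually a uniform sample of size $k$, without replacement, from the appearances of $x$. Given the trajectory, their mean label has expectation tending to $\eta$ and variance at most $1/k$. Chebyshev's inequality then gives (3) in probability.

**The two label blocks.** The proof in [1] identifies the two blocks of $K$, which tacitly assumes that the augmentations treat both classes alike. We state this condition because label preservation alone does not give a single kernel on $\mathcal X$.

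For example, take $\mathcal X=\{1,2,3\}$ and the equally weighted dataset $\{(1,+1),(1,-1)\}$. Use one augmentation, at a positive rate, that swaps inputs $1$ and $2$ under label $+1$ and swaps inputs $1$ and $3$ under label $-1$. It satisfies (1) with $\mu$ uniform. The Bayes rule predicts $+1$ at $x=2$ and $-1$ at $x=3$. A non-negative kernel $\kappa$ on $\mathcal X$ would give the score $(\alpha_{z_1}-\alpha_{z_2})\,\kappa(1,x)$, which cannot take both signs. Formula (3), with the kernel on $\Omega$, remains valid in this case.
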